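# The Cost of Real-Time Energy Management in Series Hybrid Electric Vehicles with an Engine Restart Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a real-time controller, with no preview and no statistical model of the load, can approach the minimum fuel of a series hybrid electric vehicle. Each engine restart burns $K$ seconds of idling fuel. We consider the missions whose charge sustaining optimum starts the engine at most once per $\tau$ seconds on average and moves the battery by at most $\tau$ seconds of full battery power. The battery window is assumed to be a sufficiently large multiple of $\tau\ln(\tau/K)$. For long missions and small $K/\tau$, the least worst-case excess fuel per $\tau$ seconds is of order $\sqrt{K\tau}$ for deterministic controllers. For randomized controllers it is $2K\ln(\tau/K)$ in expectation, up to a factor that tends to one as $K/\tau$ decreases and the window multiple grows. One explicit strategy attains both rates, with a fixed or a random switching threshold, and never violates the charge limits. Pure hysteresis on the power demand can lose fuel of order $\tau$ per $\tau$ seconds, even when it is tuned on the whole mission.

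## Abbreviations

| | |
|---|---|
| AAS | Accumulated Advantage Strategy |
| CS | Charge Sustaining |
| DP | Dynamic Programming |
| EM | Energy Management |
| HEV | Hybrid Electric Vehicle |
| HPTS | Hysteresis Power Threshold Strategy |
| SOC | State of Charge |

## I. Introduction

A series hybrid electric vehicle (HEV) saves fuel by stopping its engine at low load and restoring the battery later. Every restart burns fuel, so the value of starting the engine depends on how long the demand will last. An offline optimizer knows this duration and an onboard controller does not. A basic question in energy management (EM) is how much fuel this difference must cost.

Optimization-based methods treat the known mission well. Dynamic programming (DP) is the usual benchmark, and the minimum principle reduces the power split to the choice of a price for stored energy [2]. Engine on/off decisions and start costs have been handled by combining these tools with convex optimization [3], [4]. In real time the price is adapted during the trip [5], or the controller is replaced by simple rules. Such strategies are normally assessed by simulation on selected cycles.

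Chen, Pan and Evangelou [1] set out to bring rules and optimization together for series HEVs. They solved the problem with free restarts and used the solution to design the hysteresis power threshold strategy (HPTS) for penalized restarts. After tuning on each complete cycle, it used between 0.5% and 7.3% more fuel than DP. They gave no bound on this gap and left real-time operation to future work.

Worst-case guarantees exist for parts of the problem. For a generator with a start cost and no storage, Lu et al. [6] switch on a clipped sum of past cost differences and obtain a competitive ratio of at most 3. Randomization gives ratio 2 for such two-state problems [7]. Storage without start costs has been treated by Lyapunov methods [8], competitive analysis [9] and regret against classes of policies [10]. Lechowicz et al. [11], [12] combine switching costs with a cumulative demand constraint, for continuous decisions, and obtain optimal competitive ratios determined by the price range. Daniely and Mansour [13] obtain square-root regret on every interval under switching costs, without a storage constraint. These results do not determine the gap to DP when binary restarts and hard battery limits are both present.

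The present paper determines that gap in an asymptotic regime. Let $\mathcal M_\tau$ be the class of missions described in the abstract, and put $\varepsilon=K/\tau$. The rates below are worst-case excess fuel per unit time over long missions in $\mathcal M_\tau$, for small $\varepsilon$. The contributions are as follows.

a) A causal strategy is constructed that needs no tuning beyond the time scale $\tau$. For each $\eta>0$, if the battery window is at least $C_\eta\tau\ln(1/\varepsilon)$, its expected rate is at most $(2+\eta)\varepsilon\ln(1/\varepsilon)$. A finite-horizon bound is also proved.

b) No causal strategy with a finite battery has rate below $(2-\eta)\varepsilon\ln(1/\varepsilon)$. Choosing the best of finitely many rules after the trip does not help.

c) Under the window condition of a), the best rate of a deterministic causal strategy is of order $\sqrt\varepsilon$.

d) The switching law of the HPTS, without its emergency rules, has a rate bounded away from zero, even with per-mission tuning.

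The battery constraint is what causes the separation between a) and c). At a fixed price and without that constraint, the rule of [6] loses about $K$ at each optimal switch, which is a rate of order $\varepsilon$.

The strategy borrows several ideas. Accumulated cost differences come from [6]. Exponentially distributed commitment thresholds appear in [14], [15], and the aim of losing almost nothing against a default action appears in [16]. Exponential prices are used in [17], and the price search is a weighted majority argument [18]. The new step is to choose the default engine state from the state of charge (SOC). This lets the local optimality of the unknown offline solution be exploited at a perturbed price.

Section II gives the model. Section III constructs and analyzes the strategy. Section IV constructs the worst-case missions, and Section V concludes.

## II. Modeling of the series hybrid electric vehicle and problem formulation

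The powertrain is that of [1]. A *mission* is a right-continuous, piecewise constant load
$$P:[0,T]\to[P_{SS_{\min}},P_{PS_{\max}}]$$
with finitely many pieces of arbitrary lengths.

*1) Primary source branch.* The engine state is $s\in\{0,1\}$, and its power satisfies $0\le P_{PS}\le sP_{PS_{\max}}$. Fuel is measured in seconds of idling. The fuel rate is $f=s+\alpha P_{PS}$ with $\alpha>0$, and each start costs $K>0$. The initial engine state is free.

*2) Secondary source branch.* The battery branch delivers $P_{SS}\in[P_{SS_{\min}},P_{SS_{\max}}]$, where
$$-P_{PS_{\max}}<P_{SS_{\min}}<0<P_{SS_{\max}}\le P_{PS_{\max}}.$$
The stored energy $x$, measured from its initial value, obeys $\dot x=u=\psi(P_{SS})$, with
$$\psi(p)=-\frac{V_{oc}}{2R_b}\Big(V_{oc}-\sqrt{V_{oc}^2-4R_b\,p/\eta_{dc}^{\operatorname{sign}p}}\Big).$$
Here $R_b>0$, $0<\eta_{dc}\le1$, and the square root is real on the admissible range. The function $\psi$ is strictly concave and decreasing, with slope bounded away from zero. It satisfies $\psi(0)=0$ and $\psi(p)\le-p$. The unit of power is chosen so that $\max|u|=1$. Thus $x$ is measured in seconds of full battery power.

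*3) Overall model and energy management problem.* The power balance is
$$P_{PS}+P_{SS}=P+P_{br},\qquad 0\le P_{br}\le\max(-P,0),$$
where $P_{br}$ is additional mechanical braking. Let $\mathcal A_s(P)$ be the compact set of feasible *actions* $(f,u)$ in engine state $s$. A load above $P_{SS_{\max}}$ is called a *peak*. At a peak the engine must be on.

A control has finitely many switches and uses the fuel
$$m_f=\int_0^Tf\,dt+K\cdot(\text{number of starts}).$$
It is charge sustaining (CS) if $x(T)=0$. The benchmark $V$ is the infimum of $m_f$ over CS controls, with the mission known and no SOC limits. It is at most the CS optimum under any SOC limits, and equals it when an optimal control respects those limits.

A *causal strategy* sees only the present and past load, and is not told $T$. It may use random numbers, which are independent of the mission. It must always satisfy the SOC limits
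$$|x(t)|\le B.$$
It is not required to end at $x(T)=0$. Correcting the final charge by a fixed equivalence factor changes its fuel by $O(B)$ and does not affect the rate defined next.

The class $\mathcal M_\tau$ consists of the missions on which $V$ is attained by a control with at most $T/\tau$ starts and with $|x|\le\tau$. The worst-case rate of a strategy is
$$\mathcal R_\tau=\limsup_{T\to\infty}\ \sup\Big\{\frac{\mathbb E\,m_f-V}{T}:\ \text{missions in }\mathcal M_\tau\text{ of length }T\Big\}.$$

## III. A real-time energy management strategy based on the analysis of the priced problem

### A. Analysis at a constant price

For a price $\lambda\in\mathbb R$, define
$$H_s(P,\lambda)=\min_{(f,u)\in\mathcal A_s(P)}(f-\lambda u),$$
and let $(f_s,u_s)$ be a minimizing action. Away from peaks, $h=H_0-H_1$ is the *advantage* of running the engine. The model has three properties that we will use.

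**(M1)** For $\lambda\le0$, the minimizing action can be chosen to minimize both $f$ and $u$, and it has $u\le0$. It is the action with the largest feasible $P_{SS}$.

**(M2)** Away from peaks $u_1\ge u_0$, and hence $h$ is nondecreasing in $\lambda$. For $\lambda\le0$ we have $u_1=u_0$. For $\lambda>0$ we have $u_0=\psi(P)$, and any engine-on action with a smaller $u$ is worse than idling. Monotonicity follows because $\partial_\lambda h=u_1-u_0$ almost everywhere.

**(M3)** Let $(\bar f,\bar u)$ be the *full-charge* action, with the engine on, $P_{br}=0$ and $P_{SS}=\max(P_{SS_{\min}},P-P_{PS_{\max}})$. There is a constant $C_0$ such that every action $(f,u)$ at the same load satisfies
$$\bar u\ge\max(u,0),\qquad \bar f-f\le C_0(2\bar u-u).$$
For engine-on actions, the slope bound on $\psi$ gives $\bar f-f\le C_0(\bar u-u)$. For engine-off actions, $2\bar u-u$ is bounded below by a positive constant.

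Section III uses only these properties and boundedness. It therefore also applies to any positive, nondecreasing, Lipschitz engine fuel map.

The *priced cost* of a control on an interval $I$ is $\int_I(f-\lambda u)\,dt$ plus $K$ for each start in the interior of $I$. Let $\Phi_I(\lambda)$ be its minimum with no SOC constraint. Switches can be moved to the breakpoints of the load, so the minimum is attained and is computed by a two-state recursion. The function $\Phi_I$ is concave and $|I|$-Lipschitz. Write $\Phi=\Phi_{[0,T]}$ and $\bar\lambda=2C_0$.

**Lemma 1.** *Every mission has a price $\lambda^*\in[0,\bar\lambda]$ with $\Phi(\lambda^*)\ge V-2K$.*

*Proof.* Relaxing $x(T)=0$ to $x(T)\ge0$ does not change $V$. To remove a surplus, keep the engine schedule and use the actions of (M1) after a time chosen by continuity.

Let a minimizer at $\bar\lambda$ have fuel $m$ and final charge $z$. Let $\bar m,\bar z$ be the values under permanent full charge. Minimality and (M3) give
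$$2C_0(\bar z-z)\le\bar m-m\le C_0(2\bar z-z),$$
so $z\ge0$.

Let $\lambda^*$ be the infimum of the prices in $[0,\bar\lambda]$ that have a minimizer with nonnegative final charge. Minimizers at prices tending to $\lambda^*$ have priced cost $\Phi(\lambda^*)+o(1)$ at $\lambda^*$. If $\lambda^*=0$, this gives $V\le\Phi(0)$.

Otherwise, take two such controls, one with negative and one with nonnegative final charge. Exchange their tails at a time chosen so that one resulting control is CS. The exchange adds at most two starts in total, and the other resulting control costs at least $\Phi(\lambda^*)$. Hence the CS control uses at most $\Phi(\lambda^*)+2K+o(1)$. ∎

### B. Accumulated advantage strategy (AAS)

Fix $\eta\in(0,\tfrac12]$ and $\tau\ge3K$. Set
$$\varepsilon=K/\tau,\quad a=(1+\eta)K,\quad \sigma=a+K,\quad \ell=\tau\ln(1/\varepsilon),\quad D=(48+5C_0)/\eta.$$
Define the price correction
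$$\delta(x)=-\operatorname{sign}(x)\,\varepsilon\Big[\exp\Big(\frac{\eta(|x|-\ell)^+}{4\tau}\Big)-1\Big],$$
and let $X>0$ solve $\delta(-X)=D$. In this section, $C$ denotes constants that depend only on $\eta$ and the powertrain, and not on $K$, $\tau$ or the mission. In particular, $X\le C\tau\ln(1/\varepsilon)$.

Time is divided into *blocks* of length $\tau$. Rules 1–3 are applied at the start of each block. Rule 4 runs continuously.

**Rule 1: price estimate.** Each multiple of $\varepsilon^2$ in $[0,\bar\lambda]$ carries a weight, initially one. The estimate $c$ is a weighted median of this grid, and it is held fixed during a *phase*. Let $I$ be the elapsed part of the current phase. The phase ends if some grid point $\mu$ satisfies
$$\Phi_I(\mu)-\Phi_I(c)\ge2(\bar\lambda+1)\tau.\tag{1}$$
In that case, halve the weights of $c$ and of all grid points on the side of $c$ opposite to $\mu$. Then recompute $c$ and begin a new phase.

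**Rule 2: SOC feedback.** The price for the block is $\lambda=c+\delta(x)$. The *default* engine state $d$, initially $0$, is set to $0$ if $x\le-\ell$ and to $1$ if $x\ge\ell$. Otherwise it is unchanged.

**Rule 3: recharge.** If $x\le-X-3\tau$, use the full-charge action until the first block boundary with $x\ge-X$.

A *segment* is a maximal interval without recharge that lies in one phase and has constant $d$. In a segment, the strategy uses the action minimizing $f-\lambda u$ for its current engine state. Away from peaks, write
$$g_\lambda=H_d(P,\lambda)-H_{1-d}(P,\lambda)$$
for the advantage of leaving the default state.

**Rule 4: engine switching.** Each segment is divided into *rounds*. A round begins with $s=d$ and a fresh threshold $\Theta$.

- The round *waits* until the integral of $g_\lambda$ from its beginning reaches $\Theta$. It then *engages*, setting $s=1-d$.
- Let $Z(t)$ be the maximum of $-\int_{t'}^tg_\lambda$ over peak-free intervals $[t',t]$ in the round. The round ends when $Z=a$, whether or not it has engaged.
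- At a peak the engine is on. If $d=0$, a peak engages the round and holds $Z$ at zero. If $d=1$, a peak ends the round, and the next round begins after the peak.

A round in progress is abandoned at the end of its segment. The times at which rounds end within a block do not depend on the thresholds drawn in that block.

The two versions of the AAS differ only in $\Theta$. In the table, $E$ is a fresh standard exponential variable, and $\rho$ is used only in the analysis.

| Version | $\Lambda$ | $\Theta$ | $\rho$ |
|---|---|---|---|
| Randomized | $\sigma\ln(1/\varepsilon)$ | $K+(\Lambda-\sigma E)^+$ | $\varepsilon$ |
| Deterministic | $K/\sqrt\varepsilon$ | $K+\Lambda$ | $\sqrt\varepsilon$ |

In both versions $K\le\Lambda\le3\tau$ and $K\le\Theta\le K+\Lambda$.

It may seem backward that the default is *off* when the battery is low. The reason is that $\lambda\ge c$ when $d=0$, and $\lambda\le c$ when $d=1$. By (M2),
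$$g_\lambda\ge g_c.\tag{2}$$
An optimal control at price $c$ never stays outside the default state through a peak-free loss larger than $K$. By (2), the same intervals contain no such loss at price $\lambda$. One engagement therefore covers essentially all the rest of such an interval.

### C. Fuel economy evaluation

**Theorem 1.** *Let $\eta\in(0,\frac12]$ and $\varepsilon=K/\tau\le\frac13$. On every mission, both versions of the AAS keep*
$$|x|\le X+4\tau\le C\tau\ln(1/\varepsilon).$$
*Suppose that the mission has a CS control with $|x^*|\le\tau$, with $N$ starts and with fuel $V+G$. Then the randomized version satisfies*
$$\mathbb E\,m_f-V\le(2+41\eta)KN\ln\tfrac1\varepsilon+C\Big[KN+\varepsilon T+\big(G+\tau\ln\tfrac1\varepsilon\big)\ln\tfrac1\varepsilon\Big],$$
*and the deterministic version satisfies*
$$m_f-V\le\frac{C}{\sqrt\varepsilon}\Big[KN+\varepsilon T+G+\tau\ln\tfrac1\varepsilon\Big].$$

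*Proof.* In one block $x$ moves by at most $\tau$. If a block starts with $x\ge X$, then $\lambda\le\bar\lambda-D<0$, and $x$ cannot rise, by (M1). During a recharge $x$ cannot fall, by (M3). This proves the SOC bound. It follows that $|\lambda|\le C$ and $|g_\lambda|\le C$.

Call the given CS control the *reference*, and mark its quantities with a star.

*Step 1: accuracy of the price estimate.* Let $L_I(\mu)$ be the priced cost of the reference on $I$. Let $n_p$ be the number of phases, and put
$$\Gamma=\sum_{\text{phases }I}\big[L_I(c)-\Phi_I(c)\big].$$
The phases depend only on the load, so $n_p$ and $\Gamma$ are not random. We claim that
$$\Gamma+n_p\tau\le C\big(G+\varepsilon^2T+\tau\ln(1/\varepsilon)\big).\tag{3}$$

Take a grid point $\lambda^\circ$ within $\varepsilon^2$ of the price in Lemma 1. Put $G_I=L_I(\lambda^\circ)-\Phi_I(\lambda^\circ)\ge0$. Concatenating the minimizers of the phases adds at most $n_p$ starts. Hence
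$$\sum_IG_I\le G'+Kn_p,\qquad G'=G+2K+\varepsilon^2T.$$
Since $|x^*|\le\tau$, the function $L_I$ varies by at most $2\bar\lambda\tau$ over the grid.

Suppose the weight of $\lambda^\circ$ is halved at the end of phase $I$. Concavity gives $\Phi_I(\lambda^\circ)\le\Phi_I(c)$. Together with $L_I\ge\Phi_I$ and (1), this yields
$$G_I\ge L_I(\mu)-2\bar\lambda\tau-\Phi_I(c)\ge2\tau.$$
The number $k$ of such halvings therefore satisfies $k\le G'/(2\tau)+n_p/6$.

Each phase end multiplies the total weight by at most $3/4$. Thus
$$2^{-k}\le(1+\bar\lambda/\varepsilon^2)(3/4)^{n_p-1}.$$
Since $\ln(4/3)>(\ln2)/6$, we obtain $n_p\tau\le C(G'+\tau\ln(1/\varepsilon))$.

One block before the end of a phase, either (1) failed or the phase was just beginning. Adding one block changes $\Phi_I$ on the grid by at most $C\tau$. So $\Phi_I(\lambda^\circ)-\Phi_I(c)\le C\tau$, and
$$L_I(c)-\Phi_I(c)\le G_I+C\tau.$$
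Summing over phases proves (3).

We record how $\Gamma$ constrains the reference. Put
$$\gamma=f^*-cu^*-H_{s^*}(P,c)\ge0.$$
Let $J_i$ be disjoint peak-free intervals, each inside a segment, on which $s^*=1-d$. Replace the reference's actions by minimizers at $c$, and flip its engine state on every $J_i$. Each flip adds at most one start. The resulting cost in each phase is at least $\Phi_I(c)$, so
$$\int_0^T\gamma\,dt+\sum_i\Big(-\int_{J_i}g_c\,dt-K\Big)\le\Gamma.\tag{4}$$

*Step 2: decomposition of the fuel gap.* Put $y=x-x^*$. Let $\delta_j$ be the price correction in block $j$, and let $\Delta y_j$ be the increment of $y$ there. With $\hat N$ the number of starts of the AAS, define
$$e=(f-\lambda u)-(f^*-\lambda u^*),\qquad R=\int_0^Te\,dt+K\hat N,\qquad S=\sum_j\delta_j\Delta y_j.$$
The estimate $c$ is constant in each phase, and $|y|\le X+5\tau$. Therefore
$$m_f-V-G\le R+S+\int_0^Tc\,dy\le R+S+Cn_p\tau\ln(1/\varepsilon).\tag{5}$$

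In a segment, $e\le H_s(P,\lambda)-H_{s^*}(P,\lambda)$. This bound equals $0$ if $s=s^*$, equals $g_\lambda$ if $s=d\ne s^*$, and equals $-g_\lambda$ if $s^*=d\ne s$.

During a recharge $\lambda\ge D\ge C_0$, so (M3) gives $e\le C_0\bar u$. A recharge raises $x$ by at most $5\tau$. If there are $n_r$ recharges, they contribute at most $5C_0\tau n_r$ to $R$.

Starts at block boundaries or at switching times of the reference contribute at most $K(T/\tau+2N+1)$. All other starts are counted in Steps 3 and 4.

*Step 3: times at which the reference is in the default state.* Within the segments, cut the set $\{s^*=d\}$ at block boundaries. This gives at most $T/\tau+N+1$ intervals, which we call *cells*. The part of a round that lies in a cell contains no peak.

Consider a round that begins in a cell and ends before the cell does. Let $M$ be the maximum of its accumulated advantage. At its end the accumulated advantage is at least $M-a$. An engaged round causes one start. The round therefore contributes to $R$ at most
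$$\mathbf 1_{\{\Theta\le M\}}(\sigma+\Theta-M).\tag{6}$$

Condition on the history up to the start of the block. These rounds and their values of $M$ are then determined, and their thresholds are independent of that history.

In the randomized version, $\Theta$ has distribution function $F(\theta)=\varepsilon e^{(\theta-K)/\sigma}$ on $[K,K+\Lambda]$. For $M$ in this interval, the expectation of (6) is
$$\sigma F(M)-\int_K^MF(\theta)\,d\theta=\sigma\varepsilon.$$
It is smaller for larger $M$, and zero for $M<K$. A round with $M\ge K$ lasts at least $K/C$. So the expected total of (6) is at most $C\varepsilon T$.

In the deterministic version, (6) is at most $\sigma$ and vanishes unless the round lasts at least $\Lambda/C$. The total is at most $C\sqrt\varepsilon\,T$.

At most two other rounds meet each cell. Since $Z\le a$, each contributes at most $\sigma$ there. Altogether, the cells contribute to $\mathbb ER$ at most
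$$C(\rho T+KN+K).\tag{7}$$

*Step 4: times at which the reference is not in the default state.* Let $n_s$ be the number of segments. Call a maximal subinterval of a segment on which $s^*=1-d$ *adverse*. The number of adverse intervals in a segment exceeds the number of reference starts in it by at most one. So there are at most $N+n_s$ in total.

A round that ends inside an adverse interval ends with $Z=a$. Indeed, peaks end rounds only when $d=1$, and then the reference is off, so there is no peak. Call the interval from the last zero of $Z$ to the end of such a round its *descent*. A descent is peak-free, and (2) gives $\int g_c\le\int g_\lambda=-a$ over it.

Let $\nu_J$ be the number of descents contained in the adverse interval $J$. Applying (4) to all these descents gives
$$\sum_J\nu_J\le\frac{\Gamma}{\eta K}.$$
Between two changes of $d$, the SOC moves by at least $2\ell$. Hence $n_s\le n_p+n_r+1+T/(2\ell)$, and
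$$Q:=\sum_J(\nu_J+1)\le Q_0+n_r,\qquad Q_0:=N+\frac{\Gamma}{\eta K}+n_p+1+\frac T{2\ell}.\tag{8}$$

At most $\nu_J+2$ rounds meet $J$. While a round waits, its accumulated advantage lies in $[-a,K+\Lambda]$. Its waiting interval in $J$ thus has $\int g_\lambda\le\Lambda+K+a$. If exactly $\nu_J+2$ rounds meet $J$, the first meets it only within its descent, and for that round the bound improves to $a$.

Let $\mathcal W$ be the set of times in segments with $s=d\ne s^*$. It consists of at most $2Q$ peak-free waiting intervals. Since $a\le2K$,
$$\int_{\mathcal W}g_\lambda\,dt\le Q(\Lambda+5K).\tag{9}$$
The adverse intervals contain at most $2Q$ starts. They therefore contribute at most $Q\Lambda'$ to $R$, where
$$\Lambda'=\Lambda+7K\le6\tau.$$

*Step 5: the cost of SOC feedback.* Define
$$A=\sum_j|\delta_j\Delta y_j|,\qquad W=\sum_j(-\delta_j\Delta y_j)^+,$$
so that $S=A-2W$. Within a segment, suppressing the argument $P$,
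$$H_s(c)\le H_s(\lambda)+\delta_ju,\qquad H_{s^*}(\lambda)\le H_{s^*}(c)+\gamma-\delta_ju^*.$$
Adding these inequalities gives
$$\delta_j(u^*-u)\le\gamma+[H_s-H_{s^*}](\lambda)-[H_s-H_{s^*}](c).$$
By (2), it follows that
$$[\delta_j(u^*-u)]^+\le\gamma+\mathbf 1_{\mathcal W}(g_\lambda-g_c).$$
During a recharge the left side is zero, since $\delta_j>0$ and $\bar u\ge u^*$. Integrate, use (9), and apply (4) to the waiting intervals. The result is
$$W\le\Gamma+Q\Lambda'.\tag{10}$$

Let $x_j$ be the SOC at the start of block $j$. Throughout the block, $|y-x_j|\le2\tau$. The exponential form of $\delta$ then gives
$$|\delta(y)-\delta_j|\le\tfrac\eta2e^{\eta/2}(|\delta_j|+\varepsilon)\le\eta(|\delta_j|+\varepsilon).$$
Also $\int_0^{y(T)}\delta(z)\,dz\le0$ and $\sum_j|\Delta y_j|\le2T$. Comparing $S$ with this integral yields
$$S\le\eta A+2\varepsilon T,\qquad\text{and hence}\qquad A\le4W+4\varepsilon T.\tag{11}$$

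A completed recharge raises $x$ by at least $3\tau$, so it raises $y$ by at least $\tau$. All its blocks have $\delta_j\ge D$. Consequently
$$n_r\tau\le\tau+A/D.\tag{12}$$
Combining (8) and (10)–(12),
$$A\le4(Q_0\Lambda'+\Gamma+6\tau+\varepsilon T)+24A/D.$$
Since $D\ge48$, we obtain
$$A\le8(Q_0\Lambda'+\Gamma+6\tau+\varepsilon T).\tag{13}$$

*Step 6: summation.* The terms of $R$ that involve $n_r$ total at most $(6+5C_0)n_r\tau$. By (12) and the choice of $D$, this is at most $\eta A+C\tau$. Inserting Steps 2–5 into (5) gives
$$\mathbb E\,m_f-V\le(1+16\eta)Q_0\Lambda'+G+C\big(KN+\rho T+\Gamma+n_p\tau\ln(1/\varepsilon)\big).$$
In both versions,
$$\Lambda/\ell\le C\rho,\qquad \ln(1/\varepsilon)\le C\Lambda/K,\qquad \varepsilon^2\Lambda/K\le C\rho.$$
With (3) and the definition of $Q_0$, these give
$$\mathbb E\,m_f-V\le(1+16\eta)N\Lambda+C\Big[KN+\rho T+\big(G+\tau\ln\tfrac1\varepsilon\big)\frac\Lambda K\Big].$$
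Substituting $\Lambda$ and $\rho$, and using $(1+16\eta)(2+\eta)\le2+41\eta$, proves both bounds. ∎

## IV. Worst-case results

The missions in this section show that Theorem 1 gives the right rates. They use the powertrain of Section II, with its linear fuel map and any admissible parameter values.

A *power hysteresis law* has two constant thresholds. It runs the engine when the load exceeds the upper one, stops it at or below the lower one, and otherwise keeps its state. This is the switching law of the HPTS when its emergency rules are not triggered.

**Theorem 2.** *There is a constant $c_1>0$, depending only on the powertrain, with the following property. For every $\eta>0$, all sufficiently small $\varepsilon=K/\tau$ and every finite $B$:*

*(a) Every causal strategy has $\mathcal R_\tau\ge(2-\eta)\varepsilon\ln(1/\varepsilon)$. The same bound holds for the best of any finite family of deterministic causal strategies, chosen after the mission.*

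*(b) Every deterministic causal strategy has $\mathcal R_\tau\ge c_1\sqrt\varepsilon$.*

*(c) There are arbitrarily long missions in $\mathcal M_\tau$ on which every control that follows a power hysteresis law and keeps $|x|\le B$ has $m_f-V\ge c_1T$. This holds for all thresholds and all power splits.*

### A. Missions with a known optimum

Let $\lambda_0$ be the minimum of $f/u$ over engine-on actions with $u>0$ at zero load. Since $\psi(p)\le-p$, we have $\lambda_0>\alpha$. Using the same battery power at a small load $P_h>0$ gives
$$h(P_h,\lambda_0)\ge(\lambda_0-\alpha)P_h>0.$$
Also $h(0,\lambda)<0$ for $0<\lambda<\lambda_0$. By continuity, there are a price $\lambda^*\in(0,\lambda_0)$ and non-peak loads $P_r<0<P_l<P_0<P_h$ such that, at this price,
$$h(P_r),\ h(0),\ h(P_l)<0,\qquad h(P_0)=0,\qquad h(P_h)>0.$$

Let $w=u_1-u_0$ at $(P_0,\lambda^*)$. Then $\lambda^*w=f_1>0$. We also use a slightly higher price $\lambda=\lambda^*+\zeta$. Strict concavity of $\psi$ makes the minimizing action at $P_0$ unique, so
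$$h(P_0,\lambda)=\zeta w+o(\zeta).\tag{14}$$
Take $\zeta>0$ small enough that the three negative advantages remain negative at $\lambda$, that $h(P_h,\lambda)\le2h(P_h,\lambda^*)$, and that $0<h(P_0,\lambda)\le2\zeta w$.

The advantage of a stretch of load means the integral of $h$ over it. Missions are built from *episodes*, some of which are *selected*. Each episode has the following parts, in order.

1. An opening stretch of zero load, with advantage $-K$ at $\lambda$, and hence at most $-K$ at $\lambda^*$.
2. An active part, during which the advantage accumulated at $\lambda^*$ since its beginning stays in $[0,K)$.
3. If the episode is selected, a closing stretch of load $P_h$, with advantage at least $K$ at $\lambda^*$.
4. A stretch of $P_r$ or $P_l$ that returns the reference's charge to zero. If the episode is selected, zero load then follows for time $\tau$.

Here the reference runs the engine exactly in parts 2 and 3 of the selected episodes. It uses minimizing actions at $\lambda^*$.

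**Lemma 2.** *In each episode, the reference maximizes the advantage collected at $\lambda^*$ minus the cost of starts, over all schedules and entering engine states. It attains $V$. If parts 1–3 of every episode last at most $\tau$ in total, the mission belongs to $\mathcal M_\tau$.*

*Proof.* Stopping the engine in parts 1 and 4 cannot hurt. It adds a start only if the engine ran through all of part 1, which cost at least $K$. A running interval contained in part 2 collects less than $K$ and can be removed. Running intervals that meet part 3 can be merged and extended to its end. The best starting point is then the beginning of part 2, where the accumulated advantage is least. The resulting net gain is nonnegative.

The reference therefore minimizes the priced cost at $\lambda^*$. Being CS, it attains $V$. The last assertion follows from $|u|\le1$ and part 4. ∎

For a price $\mu>0$, define the *gain* of a control over permanent battery operation by
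$$\mathcal G_\mu=\int_0^TH_0(P,\mu)\,dt-\big(m_f-\mu x(T)\big).$$
A control with $\hat N$ starts has $\mathcal G_\mu\le\int s\,h(P,\mu)\,dt-K\hat N$. If it keeps $|x|\le B$, then
$$m_f-V\ge\mathcal G^*_\mu-\mathcal G_\mu-\mu B.\tag{15}$$
For the reference, (M2) and Lemma 2 give
$$\mathcal G^*_\lambda=\mathcal G^*_{\lambda^*}+\zeta\int_0^Ts^*(u_1-u_0)\,dt\ \ge\ \zeta w\cdot(\text{time at }P_0\text{ in selected episodes}).\tag{16}$$

In Sections IV-B and IV-C, the closing stretch has advantage exactly $K$ at $\lambda^*$, and hence at most $2K$ at $\lambda$.

### B. Randomized strategies

We prove Theorem 2(a). The active part is a random walk designed so that no causal strategy can profit from it at price $\lambda$.

*Construction.* Fix an integer $m\ge2$ and put $\Delta=K/(m+6)$. Constants in this subsection may depend on $m$ and $\zeta$. There are three kinds of stretch.

- An *up step* is load $P_h$ with advantage $\Delta$ at $\lambda^*$. Its advantage at $\lambda$ is $\Delta_+\in[\Delta,2\Delta]$.
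- A *down step* is zero load with advantage $-\Delta$ at $\lambda^*$. Its advantage at $\lambda$ is $-\Delta_-$, where $\Delta_-\in(0,\Delta]$.
- A *plateau* is load $P_0$ with advantage $\Delta+\Delta_-$ at $\lambda$. Its advantage at $\lambda^*$ is zero.

A level $j\in\{0,\dots,m\}$ starts each episode at $0$ and changes by *moves*.

- The move from $0$ consists of the opening stretch and an up step.
- From $0<j<m$, the move is an up step with probability $\pi$ and a down step otherwise, where $\pi(\Delta_++\Delta)=(1-\pi)(\Delta_-+\Delta)$.
- The move from $m$ consists of a plateau and a down step.

The active part ends, unselected, when $j$ returns to $0$. It ends, selected, if $n$ plateau moves or $n^2$ moves in all are completed without such a return. The integer $n$ is chosen below.

Count a closing stretch as one more move, to level $0$, and attach part 4 to the next move. Episodes are independent. Missions are obtained by stopping at the end of the $N$th selected episode. The last part 4 has negative advantage and can be omitted from upper bounds on the gain.

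*Gain of a causal strategy.* Let $j_k$ and $s_k$ be the level and the engine state just before move $k$. For a random move, let $\xi_k$ be its advantage at $\lambda$. For every other move, put $\xi_k=(j_k-j_{k+1})\Delta$.

If the engine does not switch during a non-closing move, it collects at most $s_k\xi_k$. If it does switch, it collects at most $2\Delta\le s_k\xi_k+3\Delta$. In a closing move it collects at most $2K\le s_k\xi_k+2K$.

By the choice of $\pi$, the partial sums of
$$\mathcal U=\sum_ks_k\big[\xi_k+(j_{k+1}-j_k)\Delta\big]$$
form a martingale with bounded increments. The filtration includes the strategy's random numbers.

There are at most $\hat N+1$ runs of indices with $s_k=1$. Over each run, $\sum(j_k-j_{k+1})$ telescopes to at most $m$. There are at most $2\hat N+1$ switches. Hence
$$\mathcal G_\lambda\le\mathcal U+m\Delta(\hat N+1)+3\Delta(2\hat N+1)+2KN-K\hat N\le\mathcal U+K+2KN.\tag{17}$$
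Each move lasts at least $K/C$. By the strong law for martingales, $\mathcal U/T\to0$ almost surely.

*Gain of the reference.* Let $p_1$ and $q$ be the probabilities that the walk reaches $m$ before $0$, starting from $1$ and from $m-1$ respectively. Choose
$$n=\Big\lfloor\frac{(1-1/m)\ln(1/\varepsilon)}{\ln(1/q)}\Big\rfloor.$$
Without the cap on moves, an episode has $n$ plateaus with probability
$$p_1q^{n-1}\ge p_1\varepsilon^{1-1/m}.$$
The absorption time of the finite walk has an exponential tail. The cap is therefore reached with probability at most $Ce^{-n^2/C}=o(q^n)$. So, as $\varepsilon\to0$, a selected episode has $n$ plateaus with conditional probability $1-o(1)$.

Apart from the final idle time $\tau$, an episode has mean length at most $CK$. The mean time per selected episode is thus at most
$$\tau+CK\varepsilon^{1/m-1}=(1+o(1))\tau.$$
Parts 1–3 always last at most $CKn^2$, which is at most $\tau$ for small $\varepsilon$. By Lemma 2, every mission produced lies in $\mathcal M_\tau$.

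*Conclusion.* By (15)–(17) and the strong law of large numbers, almost surely
$$\liminf_{N\to\infty}\frac{m_f-V}{T}\ge(\beta-o(1))\,\varepsilon\ln\frac1\varepsilon,\tag{18}$$
where the $o(1)$ term does not depend on the strategy or on $B$, and
$$\beta=\frac{(1-1/m)(\Delta+\Delta_-)}{K\ln(1/q)}\cdot\frac{\zeta w}{h(P_0,\lambda)}.$$
As $\zeta\to0$, we have $\Delta_\pm\to\Delta$, $\pi\to\frac12$ and $q\to1-1/m$. By (14),
$$\beta\to\frac{2(1-1/m)}{(m+6)\ln\frac m{m-1}},$$
and this limit tends to $2$ as $m\to\infty$. Choose $m$ large, then $\zeta$ small, and then $\varepsilon$ small.

By Fubini's theorem, there is one load sequence for which (18) holds almost surely over the strategy's random numbers. Since $(m_f-V)/T$ is bounded below, Fatou's lemma gives the bound in expectation. For finitely many deterministic strategies, (18) holds simultaneously, and hence for their minimum. This proves (a). ∎

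### C. Deterministic strategies

We prove Theorem 2(b). Fix $\zeta$ and put $n=\lceil\varepsilon^{-1/2}\rceil$. Since the strategy is deterministic, a fixed mission can be built by simulating its responses.

The active part consists of stretches of load $P_0$, each with advantage $K/2$ at $\lambda$. End it, unselected, after the first stretch during which the engine is on at any time. If the engine stays off through $n$ stretches, select the episode. Parts 1–3 last at most $CKn\le\tau$, so the mission lies in $\mathcal M_\tau$.

In an unselected episode, the strategy collects at most $K/2$ in the active part. It either pays for a start or runs through the whole opening stretch. Its gain is thus at most $-K/2$, while the reference gains zero. The episode lasts at most $CKn$.

In a selected episode, the strategy gains at most $2K$. By (16), the reference gains at least $nK/4$. The episode lasts at most $CKn+\tau$.

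In either case, for small $\varepsilon$, the difference of gains is at least $c_1\sqrt\varepsilon$ times the length of the episode. Summing over episodes and applying (15) proves (b). ∎

### D. Power hysteresis and comparison of the strategies

We prove Theorem 2(c), working at price $\lambda^*$. Repeat a period made of the following episodes.

- First come $\lceil1/\varepsilon\rceil$ unselected episodes. The active part of each is a stretch of $P_h$ with advantage $K/2$.
- Then comes one selected episode, with an empty active part and a closing stretch of length $\tau/2$.

The period lasts at most $C\tau$, and the mission lies in $\mathcal M_\tau$ for small $\varepsilon$. By Lemma 2, no control gains more than the reference in any episode.

Suppose the upper threshold is below $P_h$. Then the engine runs in the active part of every unselected episode. As in Section IV-C, it loses at least $K/2$ in each, and hence at least $\tau/2$ per period.

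Otherwise the engine is never restarted. In every period but at most one, it is then on throughout or off throughout. In the first case it again loses at least $\tau/2$. In the second it forgoes the reference's gain $\tau h(P_h,\lambda^*)/2-K$.

All these losses are at least a constant multiple of $\tau$, uniformly in the thresholds. Applying (15) to sufficiently many periods proves (c), after decreasing $c_1$ if necessary. ∎

On $\mathcal M_\tau$, Theorem 1 applies with $G=0$ and $KN\le\varepsilon T$. Combining it with Theorem 2 gives the main conclusion.

**Corollary.** *For every $\eta>0$ there are $C_\eta$ and $\varepsilon_\eta>0$, depending also on the powertrain, such that the following holds. If $\varepsilon=K/\tau\le\varepsilon_\eta$ and $C_\eta\tau\ln(1/\varepsilon)\le B<\infty$, then*
$$(2-\eta)\,\varepsilon\ln\frac1\varepsilon\ \le\ \inf_{\text{causal}}\mathcal R_\tau\ \le\ (2+\eta)\,\varepsilon\ln\frac1\varepsilon,$$
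$$c_1\sqrt\varepsilon\ \le\ \inf_{\text{deterministic causal}}\mathcal R_\tau\ \le\ C_\eta\sqrt\varepsilon.$$

**Table I.** Worst-case excess fuel per $\tau$ seconds, under the conditions of the Corollary.

| Class of strategies | Information used | Excess fuel |
|---|---|---|
| Power hysteresis, no emergency rules | Tuned on the whole mission | At least $c_1\tau$ |
| Best deterministic | Past and present load | $\Theta(\sqrt{K\tau})$ |
| Best randomized | Past and present load | $(2\pm\eta)K\ln(\tau/K)$ |

## V. Conclusions

The worst-case cost of real-time operation has been determined for a series HEV with a restart penalty. The result applies to long missions whose optimum has infrequent starts and a battery excursion smaller than the available window by a logarithmic factor. In that regime, each $\tau$ seconds of driving costs the best randomized controller about $2\ln(\tau/K)$ restart penalties more than the optimum. For the best deterministic controller the number is of order $\sqrt{\tau/K}$. Both rates are attained by switching on accumulated fuel advantage, and neither is attained by pure hysteresis on power.

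The results are asymptotic, and the lower-order constants have not been optimized. The lower bounds use synthetic loads with no slew limit, so they are consistent with the good performance of the HPTS on the cycles tested in [1]. Whether the logarithmic factor in the battery window is necessary, and how the rates change under slew limits or a short preview, are not settled here.

## References

[1] B. Chen, X. Pan and S. A. Evangelou, "Optimal energy management of series hybrid electric vehicles with engine start-stop system," arXiv:2203.16126, 2022.

[2] L. Serrao, S. Onori and G. Rizzoni, "A comparative analysis of energy management strategies for hybrid electric vehicles," *J. Dyn. Syst. Meas. Control*, vol. 133, 2011.

[3] P. Elbert, T. Nüesch, A. Ritter, N. Murgovski and L. Guzzella, "Engine on/off control for the energy management of a serial hybrid electric bus via convex optimization," *IEEE Trans. Veh. Technol.*, vol. 63, 2014.

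[4] T. Nüesch, P. Elbert, M. Flankl, C. Onder and L. Guzzella, "Convex optimization for the energy management of hybrid electric vehicles considering engine start and gearshift costs," *Energies*, vol. 7, 2014.

[5] C. Musardo, G. Rizzoni and B. Staccia, "A-ECMS: An adaptive algorithm for hybrid electric vehicle energy management," *Proc. IEEE CDC*, 2005.

[6] L. Lu, J. Tu, C.-K. Chau, M. Chen and X. Lin, "Online energy generation scheduling for microgrids with intermittent energy sources and co-generation," *Proc. ACM SIGMETRICS*, 2013; arXiv:1211.4473.

[7] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior and C. Stein, "A 2-competitive algorithm for online convex optimization with switching costs," *Proc. APPROX/RANDOM*, 2015.

[8] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[9] C.-K. Chau, G. Zhang and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559, 2015.

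[10] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[11] A. Lechowicz et al., "Online conversion with switching costs: Robust and learning-augmented algorithms," arXiv:2310.20598, 2023.

[12] A. Lechowicz et al., "Chasing convex functions with long-term constraints," *Proc. ICML*, 2024; arXiv:2402.14012.

[13] A. Daniely and Y. Mansour, "Competitive ratio versus regret minimization: Achieving the best of both worlds," arXiv:1904.03602, 2019.

[14] A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

[15] B. Awerbuch, Y. Azar, A. Fiat and T. Leighton, "Making commitments in the face of uncertainty: How to pick a winner almost every time," *Proc. ACM STOC*, 1996.

[16] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," *Proc. NIPS*, 2011.

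[17] B. Awerbuch, Y. Azar and S. Plotkin, "Throughput-competitive on-line routing," *Proc. IEEE FOCS*, 1993.

[18] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, 1994.
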